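# A Short Proof of Matched Disturbance Rejection for Coupled Port-Hamiltonian Systems under a Corrected Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Harandi et al. on rejecting a matched disturbance whose port-Hamiltonian (PH) generator is coupled to an already stabilized plant. As printed, the theorem is false: a damped oscillator meets all its hypotheses and keeps a constant offset. For a known storage matrix, we prove its conclusion, with the same hypotheses and controller, for every gain in the interior of the admissible set. With one additional damping term of arbitrarily small weight, the conclusion holds for every admissible gain. The proof rests on one power balance and an elementary convergence lemma. The same balance treats an unknown storage matrix under a matching condition and a damping condition, and so replaces three separate closed-loop computations.

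## I. Introduction

When a disturbance is produced by a second physical system, it can exchange energy with the plant as well as corrupt its input. PH models describe both effects and supply a candidate Lyapunov function. A nonincreasing energy does not settle the rejection problem, however, because an undamped estimation error can hold the plant away from its target.

For PH plants, constant disturbances have been handled by integral action [2], [3]. Periodic and exosystem-generated disturbances, including sinusoids of unknown frequency, are treated in [4], [5]. Estimators that use an auxiliary state to avoid differentiating the plant state are familiar from nonlinear disturbance observers [6].

The closest work is that of Harandi et al. [1], who allow the generator to be damped and coupled to the plant. Their central result, Theorem 1, assumes a known storage matrix, and their Theorems 2 and 3 estimate this matrix online. Each proof expands the closed loop into a block PH form and then infers convergence from the stability of the undisturbed plant. That inference is invalid in general. A later paper [7] gives a convergence argument for a different problem, with uncoupled multisinusoidal disturbances. It shows that the input error vanishes, using an auxiliary filter and repeated applications of Barbalat's lemma.

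Here the estimators of [1] are written in terms of the *residual*, the difference between the actual and nominal plant velocities. The error equations then follow by subtraction, and convergence reduces to showing that the residual dies out. The model, controller architecture and energy functions come from [1]. The final step is the known converging-input converging-state principle, for which see Sontag [8] and Ryan [9]. We prove the version needed.

The contributions are as follows.

- Theorem 1 of [1] is proved unchanged for interior gains, and for all admissible gains if the plant damping is positive definite. One added term gives its conclusion under exactly its hypotheses.
- A counterexample shows that no proof of the unrestricted printed statement can exist.
- The same argument repairs Theorem 2 of [1], which is also false as printed, although the repaired estimator may need the plant velocity. It also proves Theorem 3 of [1] for zero coupling, the case to which the original derivation applies.

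**Notation.** We write $|v|_A^2=v^\top Av$ and $\operatorname{sym}(A)=\frac12(A+A^\top)$. The range and kernel of $A$ are $\mathcal R(A)$ and $\operatorname{null}(A)$. A hat marks an estimate, and a tilde marks the estimate minus the true value.

## II. Main Results

### A. Problem formulation

The system of [1] is

$$
\begin{aligned}
\dot x&=F_1h+JL_m\omega+G(u-d),\qquad d=G_\omega^\top L_m\omega,\\
\dot\omega&=-J^\top h+F_2L_m\omega,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $\omega\in\mathbb R^{n'}$, $u\in\mathbb R^m$ and $h=\nabla H_1(x)$. Here $F_i=J_i-R_i$, where $J_i$ is skew-symmetric, $R_i$ is symmetric and $R_1\succeq0$. The matrix $G$ has full column rank. The matrix $L_m\succ0$ and the full-rank matrix $G_\omega$ are constant, and the other matrices are $C^1$ functions of $x$. The $C^2$ function $H_1$ has its minimum at $x^*$, normalized to $H_1(x^*)=0$. Put $f=F_1h$.

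**Assumption 1.** The point $x^*$ is asymptotically stable for $\dot x=f(x)$. In the *global case*, it is globally asymptotically stable and $H_1$ is radially unbounded. □

**Assumption 2.** **a)** $J=GJ_n$. **b)** $R_2=R_{2_n}-G_\omega\mathfrak RG_\omega^\top$ with $R_{2_n}\succeq0$ and no sign condition on $\mathfrak R$. □

Part b) is used only through its immediate consequence

$$
G_\omega^\top z=0\ \text{ and }\ z^\top R_2z=0\quad\Longrightarrow\quad R_2z=0.\tag{2}
$$

Zeros of $h$ are equilibria of $f$. Hence $x^*$ is the only zero of $h$, and of $H_1$, in its basin of attraction. Fix a closed ball $D$ about $x^*$ in this basin, choose $0<c<\min_{\partial D}H_1$, and set

$$C=\{x\in D:H_1(x)\le c\}.$$

A path that starts in $C$ and satisfies $H_1\le c$ cannot reach $\partial D$, so it stays in $C$. All matrix conditions below are required on $C$, or on $\mathbb R^n$ in the global case.

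Each closed loop will have an energy $\bar H$, equal to $H_1$ plus a positive definite quadratic form in the estimation errors. We say that the controller *regulates* if every solution with $x(0)\in C$ and $\bar H(0)\le c$ exists for all $t\ge0$, has nonincreasing $\bar H$, and satisfies $x(t)\to x^*$. This is the conclusion sought in [1], and it includes Lyapunov stability in the error coordinates. In the global case $D$ and $c$ can be arbitrarily large, so all initial states are covered.

Define the residual $r$ and the matrix $B$ by

$$r=\dot x-f(x),\qquad B=GG_\omega^\top-J=G(G_\omega^\top-J_n).$$

Given an estimate $\hat z$ of $L_m\omega$ and a $C^1$ gain $N(x)$, consider

$$
u=(G_\omega^\top-J_n)\hat z,\qquad
\dot{\hat\omega}=F_2\hat z-G_\omega G^\top h-Nr.\tag{3}
$$

By the product rule, this estimator is equivalent to

$$\hat\omega=x_a-Nx,\qquad \dot x_a=F_2\hat z-G_\omega G^\top h+Nf+\dot Nx,$$

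which is the form used in [1].

Let $e=\hat z-L_m\omega$. Inserting $u$ into (1) and subtracting $\dot\omega$ from $\dot{\hat\omega}$ gives

$$
r=Be,\qquad \dot{\tilde\omega}=(F_2-NB)e-B^\top h.\tag{4}
$$

Since $\dot H_1=-|h|_{R_1}^2+h^\top Be$, we obtain the power balance

$$
\dot H_1+e^\top\dot{\tilde\omega}=-|h|_{R_1}^2-|e|_Q^2,\qquad Q:=R_2+\operatorname{sym}(NB).\tag{5}
$$

It holds however $\hat z$ is generated, so it serves all the designs below.

**Lemma 1.** Under Assumption 1, let $x:[0,\infty)\to C$ be a $C^1$ path whose residual tends to zero or is square integrable. Then $x(t)\to x^*$. □

**Proof.** The flow $\phi_T$ of $f$ does not increase $H_1$, so it maps $C$ into $C$. As $T\to\infty$, the functions $H_1\circ\phi_T$ decrease to zero on $C$, uniformly by Dini's theorem. Let $\lambda$ be a Lipschitz constant of $f$ on $D$. For fixed $T$, Gronwall's inequality gives

$$
|x(t+T)-\phi_T(x(t))|\le \exp(\lambda T)\int_t^{t+T}|r(s)|\,ds .
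$$

Under either hypothesis, the right side tends to zero as $t\to\infty$. Thus $\limsup_{t\to\infty}H_1(x(t))\le\max_C H_1\circ\phi_T$. Letting $T\to\infty$ gives $H_1(x(t))\to0$, and hence $x(t)\to x^*$. ∎

### B. Known disturbance storage matrix

The gains admitted by [1, Theorem 1] form the convex set

$$
\mathcal K=\{K=K^\top\succ0:\ Q_K\succeq0\},\qquad Q_K:=R_2+\operatorname{sym}(G_\omega G^\top KB).\tag{6}
$$

Its interior is taken in the space of symmetric matrices. In the next theorem, $\gamma=0$ gives exactly the controller of [1, Theorem 1].

**Theorem 1.** Let Assumptions 1 and 2 hold, let $K\in\mathcal K$ and $\gamma\ge0$, and use (3) with

$$\hat z=L_m\hat\omega,\qquad N=G_\omega G^\top K+\gamma B^\top .$$

The controller regulates, with $\bar H=H_1+\frac12|\tilde\omega|_{L_m}^2$, if $R_1\succ0$ or if

$$\operatorname{null}(Q)\subseteq\operatorname{null}(B).\tag{7}$$

Condition (7) holds automatically in each of these cases:

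**a)** $\gamma>0$;

**b)** $\gamma=0$ and $K$ is an interior point of $\mathcal K$. □

**Proof.** Here $e=L_m\tilde\omega$, so the left side of (5) is $\dot{\bar H}$. Also $Q=Q_K+\gamma B^\top B\succeq0$. Therefore $\bar H$ is nonincreasing, $x$ stays in $C$, and $\tilde\omega$ is bounded. The equation for $\omega$ is affine with bounded coefficients, so the solution exists for all $t\ge0$.

By (4), the pair $(x,\tilde\omega)$ is a bounded solution of an autonomous system. LaSalle's principle [10, Sec. 4.2] states that $\dot{\bar H}$ vanishes at each of its limit points. At these points $R_1h=0$ and $Qe=0$. If $R_1\succ0$, every limit point has $h=0$ and hence $x=x^*$. If (7) holds, $r=Be$ vanishes at every limit point, so $r\to0$ and Lemma 1 applies.

It remains to check (7). Case a) follows from $Q\succeq\gamma B^\top B$. For b), fix $x$ and suppose that $Q_Kz=0$ while $b:=Bz\ne0$. Put $a=GG_\omega^\top z$. For every small symmetric $\Delta$,

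$$0\le z^\top Q_{K-\Delta}z=-a^\top\Delta b .$$

Taking $\Delta=\varepsilon(ab^\top+ba^\top)$ with $\varepsilon>0$ gives $|a|^2|b|^2+(a^\top b)^2\le0$, so $a=0$. Thus $G_\omega^\top z=0$ with $z\neq0$, and the full-rank matrix $G_\omega$ must have rank $m$. Moreover $z^\top R_2z=z^\top Q_Kz=0$, so $R_2z=0$ by (2). Consequently

$$0=2Q_Kz=G_\omega G^\top Kb,$$

and therefore $G^\top Kb=0$. Since $b\in\mathcal R(G)$, this gives $b^\top Kb=0$, contradicting $K\succ0$. ∎

The original controller can therefore fail only on the boundary of $\mathcal K$. This boundary has measure zero among symmetric matrices, although it contains all of $\mathcal K$ when the interior is empty. If $R_2\succeq0$ and $J_n=\kappa G_\omega^\top$ with $\kappa\le1$, every $K\succ0$ is interior.

To see that (7) cannot be dropped, take $x=(q,p)\in\mathbb R^{2m}$ and

$$
H_1=\tfrac12|x|^2,\qquad
F_1=\begin{bmatrix}0&I\\-I&-I\end{bmatrix},\qquad
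G=\begin{bmatrix}0\\I\end{bmatrix}.\tag{8}
$$

This damped oscillator satisfies Assumption 1 globally, and its passive output $G^\top h=p$ is detectable.

**Proposition 1.** For the plant (8), let $J_n$ and $R_2$ be constant, and use the controller of Theorem 1 with $K\in\mathcal K$ and $\gamma=0$. If (7) fails, there is a constant skew-symmetric $J_2$ for which the controller does not regulate, even locally. In particular, Theorem 1 of [1] is false as printed. □

**Proof.** Choose $z$ with $Qz=0$ and $Bz\ne0$. Let $J_2$ be the skew-symmetric part of $NB$, so that $F_2-NB=-Q$. For $s\in\mathbb R$, consider

$$q=s(G_\omega^\top-J_n)z,\qquad p=0,\qquad \tilde\omega=sL_m^{-1}z.$$

At this point $e=sz$, $f=-Be$ and $B^\top h=0$, so (4) gives $\dot x=0$ and $\dot{\tilde\omega}=0$. These equilibria approach the origin as $s\to0$, and they have $q\ne0$ for $s\ne0$.

For a concrete instance, take

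$$m=n'=1,\quad G_\omega=L_m=R_2=1,\quad \mathfrak R=0,\quad J_2=0,\quad J_n=2,\quad K=I_2 .$$

Then $B=-G\neq0$ and $Q_K=1-1=0$. Every hypothesis of [1, Theorem 1] holds, yet $(q,p,\tilde\omega)=(-s,0,s)$ is an equilibrium for all $s$. ∎

### C. Unknown disturbance storage matrix

Write $L_m=L_0+\sum_{i=1}^k l_iE_i$, where the constant symmetric matrices $L_0,E_i$ are known and $l$ is unknown. The *full parametrization* of [1] has $L_0=0$, with the $E_i$ forming the standard basis of the symmetric matrices. Set

$$\hat\Omega_m=[E_1\hat\omega\ \cdots\ E_k\hat\omega],\qquad \hat z=L_0\hat\omega+\hat\Omega_m\hat l .$$

Then

$$e=L_m\tilde\omega+\hat\Omega_m\tilde l.\tag{9}$$

This identity suggests the update $\dot{\hat l}=\hat\Omega_m^\top\dot{\tilde\omega}$, which again makes the left side of (5) the derivative of an energy. The following assumption expresses that update through the residual.

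**Assumption 3.** A known $C^1$ matrix $M(x)$ satisfies $\hat\Omega_m^\top(F_2-MB)=0$ along the solutions considered. □

**Theorem 2.** Let Assumptions 1, 2a) and 3 hold. Use (3) with the above $\hat z$ and

$$\dot{\hat l}=\hat\Omega_m^\top\big((M-N)r-B^\top h\big).\tag{10}$$

If $Q\succeq\gamma B^\top B$ for some $\gamma>0$, the controller regulates, with

$$\bar H=H_1+\tfrac12|\tilde\omega|_{L_m}^2+\tfrac12|\tilde l|^2.\qquad\square$$

**Proof.** By (4) and Assumption 3, equation (10) reads $\dot{\tilde l}=\hat\Omega_m^\top\dot{\tilde\omega}$. Hence (9) and (5) give

$$\dot{\bar H}=\dot H_1+e^\top\dot{\tilde\omega}\le-|e|_Q^2\le-\gamma|r|^2 .$$

As before, $x$ stays in $C$, the errors are bounded, and the solution exists for all $t\ge0$. Integration shows that $r$ is square integrable, and Lemma 1 applies. ∎

The proof does not require $\omega$ or $\hat\Omega_m$ to be bounded.

**Discussion.** Theorem 2 of [1] assumes that $R_2\succeq0$ and that $G_\omega^\top-J_n$ is injective. Then $B$ has the left inverse $\Lambda=(B^\top B)^{-1}B^\top$. The choices

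$$M=F_2\Lambda,\qquad N=\gamma B^\top,\qquad\gamma>0,$$

satisfy the conditions of our Theorem 2, so regulation holds under those hypotheses.

Some change to the printed controller is necessary. Take (8) with $m=n'=1$, $G_\omega=L_m=1$, $J_n=2$ and $F_2=0$. The law [1, Eq. (9)] becomes

$$u=-\hat l\hat\omega,\qquad\dot{\hat\omega}=-p,\qquad\dot{\hat l}=\hat\omega p,$$

and $(q,p,\omega,\hat\omega,\hat l)=(-s,0,0,s,1)$ is an equilibrium for every $s$.

Theorem 3 of [1] assumes a form of $J$ for which $G^\top J=0$, while its control law and derivation use $J=GJ_n$. Together these force $J=0$. Its remaining structural conditions are

$$G_\omega G_\omega^\top F_2\hat\Omega_m=F_2\hat\Omega_m,\qquad G_\omega^\top\hat\Omega_m=0.\tag{11}$$

Under (11), its controller [1, Eq. (13)] coincides with (3) and (10) for

$$N=G_\omega G^\top K,\qquad M=-F_2^\top G_\omega(G^\top G)^{-1}G^\top,\tag{12}$$

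because $\hat\Omega_m^\top N=0$.

**Theorem 3.** Let Assumptions 1 and 2 hold with $J=0$, and consider the solutions of (1), (3), (10), (12) along which (11) holds. On these solutions, the controller regulates for every interior point $K$ of $\mathcal K$. With the full parametrization, it does so for every $K\in\mathcal K$. □

**Proof.** Here $B=GG_\omega^\top$. Conditions (11) give $\hat\Omega_m^\top F_2\hat\Omega_m=0$, so (2), applied to each column, gives $R_2\hat\Omega_m=0$. Therefore

$$\hat\Omega_m^\top(F_2-MB)=\hat\Omega_m^\top(F_2+F_2^\top)=0,$$

which is Assumption 3. If $K$ is interior, then $Q=Q_{K-\gamma I}+\gamma B^\top B\succeq\gamma B^\top B$ for small $\gamma>0$, and Theorem 2 applies.

For any $K\in\mathcal K$ we still have $\dot{\bar H}\le-|e|_Q^2\le0$, so the solution exists for all $t\geq0$ with $x\in C$. Under the full parametrization, $\hat\Omega_m$ is surjective whenever $\hat\omega\ne0$, since a symmetric matrix can send a nonzero vector to any vector. Thus $G_\omega^\top\hat\Omega_m=0$ forces $\hat\omega\equiv0$, and (3) reduces to $B^\top(h+Kr)=0$. Multiplying by $e^\top$ gives $h^\top r=-|r|_K^2$. Hence $\dot H_1\le-|r|_K^2$, the residual is square integrable, and Lemma 1 applies. ∎

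The last step also shows that (11) permits a nonzero control input only with a reduced parametrization.

**Remark 1.** With $P=\hat\Omega_m^\top(M-N)$, the update (10) has the auxiliary-state form

$$\hat l=y_a+Px,\qquad \dot y_a=-\dot Px-Pf-\hat\Omega_m^\top B^\top h .$$

As in [1], the derivatives $\dot N$ and $\dot P$ may involve $\dot x$. The controller of Theorem 1 needs no derivative when $G$ and $J$ are constant. Otherwise, $\gamma>0$ introduces $\dot J$ alongside the $\dot G$ already present in [1]. When $N\ne0$, the term $\dot P$ generally depends on $r$. For the second design of [1], this is an added cost of the repair. It can be avoided if $R_2\succ0$, since $N=0$ then satisfies the condition of Theorem 2 on each compact set $C$. □

**Remark 2.** The proofs of Theorems 1–3 in [1] derive a block PH representation for each design, cancelling terms in $\dot G$, $\dot F_2$ and $\dot{\hat\Omega}_m$ along the way. None of these terms occurs in the proofs above, and the estimation errors enter (5) only through $e$. The PH structure is nevertheless retained. Put

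$$
\mathcal F=\begin{bmatrix}F_1&B\\-B^\top&F_2-NB\end{bmatrix},\qquad
S=\begin{bmatrix}I&0&0\\0&I&\hat\Omega_m\end{bmatrix}.
$$

By (4), the error vector field is $\mathcal F\nabla\bar H$ in Theorem 1 and $S^\top\mathcal FS\nabla\bar H$ in Theorems 2 and 3. In both cases $\operatorname{sym}(\mathcal F)=-\operatorname{diag}(R_1,Q)\preceq0$. □
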